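# Gradient Flow Collapses the Features and the Tangent Kernel of Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained classifiers show two regularities. Their last-layer features undergo Neural Collapse (NC), and their empirical Neural Tangent Kernel (NTK) acquires a block structure that follows the labels. Seleznova et al. derived the first from the assumption that the second holds throughout training. We prove that training produces both. We consider a fully connected tanh network with Gaussian initialization and a small readout. All layers are trained by gradient flow on the cross-entropy loss, without weight decay, normalization or a linear head. For every balanced labeling of pairwise non-parallel unit vectors, logarithmic depth and polynomial width suffice for the following. As $t\to\infty$, the features converge to one sign vector per class, and the NTK converges to an explicit class-block matrix. Simplex geometry and self-duality hold up to an error that vanishes with the feature dimension. The features collapse first, while the kernel is still unaligned. For two classes, we also prove exact collapse of any prescribed number of hidden layers in a pyramidal network.

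## 1 Introduction

A theory of deep neural networks (DNNs) should derive the structure of a trained model from its architecture, its initialization and its training rule. We give such a derivation for two structures that have mostly been studied by assuming one of them or by simplifying the network.

**Neural Collapse.** Late in training, the features of each class concentrate at one point. These points form a regular simplex, and the classifier aligns with them [1]. Most proofs treat the features as free variables. The dynamical results known to us for actual networks require consecutive linear layers at the output [2, 3] or orthogonally separable data [4].

**Neural Tangent Kernel.** The NTK [5] describes how a gradient step on one sample changes the prediction on another. It is constant in the classical infinite-width limit, but not in a finite network trained for a long time with the cross-entropy (CE) loss [6].

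**NTK Alignment.** In experiments, the NTK moves toward the class partition [7, 8, 9]. Seleznova, Weitzner, Giryes, Kutyniok and Chou [10] obtained NC under the squared loss from three hypotheses: block-structured kernels at all times, centered features, and the vanishing of a conserved quantity. They identify the kernel hypothesis as their main limitation, and they ask how NC develops in earlier layers. This leaves the question: *does training from a random initialization create the block structure and the collapse, and which comes first?*

**Contribution.** We answer this question for tanh networks.

- We isolate a condition on the kernel near initialization that requires no alignment. Random tanh networks of logarithmic depth satisfy it on any separated dataset (Section 3).
- We control the whole gradient flow, including the final phase, in which the hidden weights diverge and no kernel approximation is available (Section 4).
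- We prove convergence of the NTK to a class-block matrix, together with NC, for any number of classes (Theorem 5.1 and Corollary 5.2). We also show that the features collapse before the kernel aligns. To our knowledge, this is the first derivation of the block structure for a deep nonlinear network on general data.
- For two classes, we prove that arbitrarily many hidden layers collapse, and that both kernels considered in [10] become block-structured (Theorem 5.3).

Related work is discussed in Appendix A. All proofs are in Appendix B.

## 2 Preliminaries

The data are inputs $x_1,\dots,x_N$ with labels $c_i\in[C]$, where $C\ge2$ and each class has $m=N/C$ samples. The one-hot label matrix is $Y\in\mathbb R^{C\times N}$. With $\phi=\tanh$, the network is
$$f(x)=Wh(x),\qquad h(x)=\phi(z(x))\in\mathbb R^n,\qquad z(x)=V\psi(x;\vartheta).\tag{1}$$
The map $\psi$ is $C^2$ in $\vartheta$. We call $\theta=(V,\vartheta)$ the backbone parameters and write $h_i=h(x_i)$.

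The letter $K$ denotes a constant that may change between occurrences. It depends only on $C$ and, for the networks of Theorem 3.2, on the gain $g$. The same applies to $O(\cdot)$ and $\asymp$. For matrices, $O(\cdot)$ is entrywise. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\Pi_p=I_p-\mathbf 1\mathbf 1^\top/p$.

### 2.1 Neural Collapse

Let $\bar H=[\bar h_1,\dots,\bar h_C]$ contain the centered class means. The four properties of [1] are as follows.

- **(NC1)** The features of each class tend to a common point.
- **(NC2)** The numbers $\|\bar h_c\|/\|\bar h_k\|-1$ and $\cos(\bar h_c,\bar h_k)+\frac1{C-1}$ are small for $c\ne k$. The NC2 error is their largest absolute value.
- **(NC3)** The error $\big\|W^\top/\|W\|-\bar H/\|\bar H\|\big\|$ is small.
- **(NC4)** The network predicts the class with the nearest mean.

### 2.2 Neural Tangent Kernel

The NTK of (1) is
$$\Theta_{kl}(x,x')=1_{k=l}\langle h(x),h(x')\rangle+\langle\nabla_\theta f_k(x),\nabla_\theta f_l(x')\rangle.\tag{2}$$
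Let $\Theta^{\rm tr}=\sum_k\Theta_{kk}\in\mathbb R^{N\times N}$ be its trace over the outputs on the training set. The centered alignment $\mathcal A$ [11] is the cosine between $\Pi_N\Theta^{\rm tr}\Pi_N$ and $Y^\top\Pi_CY$. The identity matrix has alignment about $m^{-1/2}$.

### 2.3 Classification with CE Loss

Let $p_{ik}$ be the softmax probability of class $k$ at $x_i$. All parameters follow the gradient flow of $\mathcal L=-\frac1N\sum_i\log p_{ic_i}$. The flow exists for all $t\ge0$, because its squared speed has integral at most $\mathcal L(0)$.

The entries of $W(0)$ are independent $\mathcal N(0,\nu^2)$ variables, independent of $\theta_0=\theta(0)$. They define the *code*
$$s_{jc}=\operatorname{sign}\Big(W_{cj}(0)-\tfrac1C\sum_kW_{kj}(0)\Big),\qquad S=[s_1,\dots,s_C]\in\{\pm1\}^{n\times C},\qquad \bar S=S\Pi_C.$$
No row of $S$ is constant. Put
$$\eta=\sqrt{\tfrac{\log n}{n}},\qquad \omega=2n\nu\sqrt{\log n},\qquad \zeta=\frac{\nu}{\sqrt n},\qquad r_C=\frac2\pi\arcsin\frac1{C-1}.$$
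The arcsine formula for Gaussian signs gives $\mathbb E\,s_{jc}s_{jk}=-r_C$ for $c\neq k$. By Gaussian tail and density bounds and Hoeffding's inequality, the following event $\mathcal E$ has probability at least $1-K/\sqrt n$: for all $j$ and $c\neq k$,
$$n|W_{cj}(0)|\le\omega,\qquad n\Big|W_{cj}(0)-\tfrac1C\sum_lW_{lj}(0)\Big|\ge\zeta,\qquad \Big|\tfrac1n\langle s_c,s_k\rangle+r_C\Big|\le2\eta.\tag{3}$$

## 3 Local Elasticity of the NTK at Initialization

For a pair $a=(j,i)$ of a neuron and a sample, write $z_a=z_j(x_i)$ and $T_{ab}=\langle\nabla_\theta z_a,\nabla_\theta z_b\rangle$. If $a$ and $b$ have the same neuron and the same class, set $t_{ab}=\max(-T_{ab},0)$. Otherwise set $t_{ab}=|T_{ab}|$.

**Assumption 3.1.** There are $\kappa,J\ge2$ such that, with $\mathcal B=\{\theta:\|\theta-\theta_0\|\le\kappa^{-2/5}\}$, every pair $a$ satisfies:

1. $\kappa\le T_{aa}\le2\kappa$ on $\mathcal B$.
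2. $\sum_{b\ne a}\sup_{\mathcal B}t_{ab}\le\kappa/9$.
3. $|z_a(\theta_0)|\le\log J$, $\|V(0)\|\le J$, and $\|\nabla_\theta z_a\|\le\sqrt\kappa\,(J+\|\theta-\theta_0\|)^J$ for all $\theta$.

The assumption holds *strictly* if item 2 holds with $|T_{ab}|$ in place of $t_{ab}$.

Item 2 is a quantitative form of local elasticity [12]. Positive interaction within a class is allowed but not needed. Outside $\mathcal B$, only polynomial growth is required.

The standard example is the multilayer perceptron (MLP)
$$\psi_0=x,\qquad z_\ell=V_\ell\psi_{\ell-1},\qquad\psi_\ell=\phi(z_\ell)\qquad(1\le\ell\le L),$$
with $z=z_L$ and $V=V_L$. The first $L-1$ layers have width $M$. All initial entries are independent, with law $\mathcal N(0,g^2)$ in $V_1$ and $\mathcal N(0,g^2/M)$ in the other layers. The gain $g>1$ is fixed; the common choice $5/3$ is allowed.

**Theorem 3.2.** *Let the inputs be unit vectors with $|\langle x_i,x_{i'}\rangle|\le1-\Delta$ for $i\ne i'$. Suppose $L\ge K\log(N/\Delta)$ and $M\ge(2^LnN)^K$. With probability at least $1-2/n$, the MLP satisfies Assumption 3.1 strictly, with $\kappa\ge M/K$ and $J=L+(nN)^K$.*

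That depth makes such kernels nearly diagonal is known [13, 14, 15]. We include a proof of the finite-width form that we need.

## 4 Dynamics of DNNs with Locally Elastic NTK

Fix $0<\epsilon\le1/n$. In this section we work on $\mathcal E$, under Assumption 3.1 and the conditions
$$n\ge K_0,\qquad0<\nu\le n^{-3},\qquad\kappa\ge P^{K_0},\qquad\text{where }P=\frac{nNJ}{\nu\epsilon}.\tag{4}$$
The constant $K_0=K_0(C)$ is chosen last, and no other constant depends on it. Note that $\zeta\le\omega\le\eta$ and $\omega^2/\zeta\le4n^{-1/2}\log n$.

### 4.1 Change of Time

Define
$$u_{ji}=s_{jc_i}z_{ji},\qquad \delta_{ji}=1-\phi(u_{ji}),\qquad\delta=\max_{j,i}\delta_{ji}=\max_i\|h_i-s_{c_i}\|_\infty.$$
Sums over $(i,k)$ below run over $k\ne c_i$. We use the clock $\sigma$ given by $\sigma(0)=0$ and $\dot\sigma=\frac nN\sum p_{ik}$. A prime on a dynamical variable denotes $d/d\sigma$. Put
$$q_{ik}=\frac{p_{ik}}{\sum p_{i'k'}},\qquad A=nW,\qquad\beta_{jck}=s_{jc}(A_{cj}-A_{kj}).$$
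The gradient flow becomes
$$A'=\sum_{i,k}q_{ik}(e_{c_i}-e_k)h_i^\top,\qquad\theta'=\sum_aw_a\phi'(u_a)\nabla_\theta u_a,\qquad w_{ji}=\frac1{n^2}\sum_kq_{ik}\beta_{jc_ik}.\tag{5}$$
All entries of $A$ and all logits are at most $\omega+\sigma$ in absolute value. Hence $\dot\sigma\ge\frac n2e^{-2(\omega+\sigma)}$, and
$$\sigma(t)\ge\max\{1,\tfrac12\log(2+t)\}\qquad(t\ge1).\tag{6}$$

### 4.2 Features and Classifier

Positive weights $w_a$ drive the features to the code, even though the kernel has entries of both signs.

**Lemma 4.1.** *Let $u_a=\pm z_a$, with a sign that depends only on the neuron and the class. Suppose that $\theta'=\sum_aw_a\phi'(u_a)\nabla_\theta u_a$, that $0<w(\sigma)\le w_a(\sigma)\le\Omega w(\sigma)$, and that $\theta$ stays in $\mathcal B$. With $\mathcal I=\kappa\int_0^\sigma w$,*
$$\delta\le2\Omega J^5\,\mathcal I^{-3/4},\qquad\int_0^\sigma\|\theta'\|\le\frac{nN}{\sqrt\kappa}\log(1+15\Omega J^2\mathcal I).$$

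Conversely, features that approach the code keep the weights positive.

**Lemma 4.2.** *Suppose that, on an interval starting at $\sigma=0$,*
$$\int_0^\sigma\delta\le\eta\zeta\qquad\text{and}\qquad\sigma\delta\le\eta.\tag{H}$$
*Then the following hold on that interval.*

1. $w\le w_a\le\Omega w$, *where $w=(\zeta+\sigma)/(Kn^2N)$ and $\Omega=K\omega/\zeta$.*
2. $A=\frac\sigma{C-1}\bar S^\top+O(\eta(1+\sigma))$.
3. $\mathcal L\asymp1/(1+nt)$.

### 4.3 The Terminal Phase

The two lemmas reinforce each other while $\theta\in\mathcal B$. Exact collapse requires $z_a\to\pm\infty$, however, so $\theta$ must leave $\mathcal B$. Afterwards we use a Lyapunov function and the linearity of $z$ in $V$ in place of the kernel.

**Theorem 4.3.** *Condition (H) holds for all $\sigma\geq0$. Let $\sigma_*=\exp(\kappa^{1/20})$.*

1. *For $\sigma\le\sigma_*$, we have $\theta\in\mathcal B$ and $\delta\le P^K\big(\kappa(\sigma+\sigma^2)\big)^{-3/4}$.*
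2. *For $\sigma\ge\sigma_*$, we have $\delta\le\sigma^{-5/4}$ and $\max_a\|\nabla_\theta z_a\|\le\sigma^{1/20}$.*

## 5 Training Collapses the Features and the Kernel

### 5.1 The Last Layer

**Theorem 5.1.** *Suppose Assumption 3.1 and (4) hold, and let $\epsilon_t=\epsilon\,(\log(2+t))^{-1/3}$. With probability at least $1-K/\sqrt n$ over $W(0)$, statements 1–3 hold for all $t\ge1$.*

1. **Kernel collapse.** *For all training inputs and all outputs $k,l$,*
$$\big|\Theta_{kl}(x_i,x_{i'})-1_{k=l}\langle s_{c_i},s_{c_{i'}}\rangle\big|\le\epsilon_t.$$
*Moreover, $\mathcal A(t)\ge1-K\log n/n$.*
2. **Feature collapse.** *We have $\|h_i-s_{c_i}\|_\infty\le\epsilon_t$ for all $i$, and $\mathcal L\le K/(nt)$.*
3. **Geometry.** *The NC2 and NC3 errors are at most $K\eta$. The network predicts the nearest class mean at every input for which that mean wins by at least $K\eta n$ in squared distance. This includes all training inputs.*
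4. **Order.** *If Assumption 3.1 holds strictly, there is $t_0<1$ such that $\mathcal A(t)\le3/\sqrt m$ for all $t\le t_0$. For all $t\ge t_0$, we have $\max_i\|h_i-s_{c_i}\|_\infty\le\epsilon$, and the NC2 error is at most $K\eta$.*

Combining this with Theorem 3.2 removes every hypothesis on the kernel.

**Corollary 5.2.** *Take unit vectors with $|\langle x_i,x_{i'}\rangle|\le1-\Delta$ for $i\neq i'$, and any balanced labels. Let $n\ge K$, $0<\nu\le n^{-3}$ and $0<\epsilon\le1/n$. Suppose that*
$$L\ge K\log\frac N\Delta,\qquad M\ge\Big(\frac{2^LnN}{\nu\epsilon}\Big)^K.$$
*Then the MLP satisfies all four conclusions of Theorem 5.1 with probability at least $1-K/\sqrt n$.*

At the smallest admissible depth, the required width is polynomial in $N$, $n$, $1/\Delta$, $1/\nu$ and $1/\epsilon$. We add four remarks.

**(1) The block values.** The limiting NTK is zero between different outputs. For equal outputs, it is $n$ within a class and $-r_Cn+O(\sqrt{n\log n})$ across classes. This is the pattern postulated in [10], with two differences: the diagonal and within-class values coincide, and the cross-class value is negative.

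**(2) What is exact.** NC1 and the constancy of the NTK on class blocks are exact as $t\to\infty$, for one fixed finite network. The $O(\eta)$ errors come from the fluctuations of the code and need not vanish with time.

**(3) Cause and effect.** At time $t_0$, NC1 and NC2 already hold, while the kernel is, up to a constant factor, no more aligned than the identity. In this setting, local elasticity produces the collapse, and alignment follows it.

**(4) Generalization.** The labels may be random. Neither collapse nor alignment on the training set can therefore certify test accuracy by itself.

### 5.2 Earlier Layers

Let $C=2$. Use labels $y_i=\pm1$, a scalar output and the logistic loss. Place $k\ge2$ tanh layers on the backbone, numbered from the output:
$$h^k=\phi(z),\qquad h^{\ell-1}=\phi(W_\ell h^\ell)\quad(2\le\ell\le k),\qquad f=W_1h^1.$$
Layer $\ell$ has width $n_\ell$, and $n_0=1$. The entries of $W_\ell(0)$ are independent $\mathcal N(0,\nu_\ell^2)$ variables, independent of all other layers. Define
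$$b^0=1,\qquad b^\ell=W_\ell(0)^\top b^{\ell-1},\qquad s^\ell=\operatorname{sign}(b^\ell),\qquad P_0=N,\qquad P_\ell=n_\ell/\nu_\ell.$$
The features kernel is $\Theta^h_{jj'}(x,x')=\langle\nabla h^1_j(x),\nabla h^1_{j'}(x')\rangle$, with gradients taken in all parameters.

**Theorem 5.3.** *There is an absolute constant $K_0$ with the following property. Suppose $n_\ell\ge P_{\ell-1}^{K_0}$ and $0<\nu_\ell\le n_\ell^{-3}$ for $1\le\ell\le k$. Suppose Assumption 3.1 holds with $n=n_k$ and $\kappa\ge(JP_k)^{K_0}$. With probability at least $1-K_0/\sqrt{n_1}$, as $t\to\infty$,*
$$h^\ell(x_i)\to y_is^\ell,\qquad\frac{W_\ell}{\|W_\ell\|}\to\frac{s^{\ell-1}(s^\ell)^\top}{\sqrt{n_{\ell-1}n_\ell}}\qquad(1\le\ell\le k).$$
*Moreover, for a scalar function $\lambda(t)>0$,*
$$\Theta(x_i,x_{i'})\to n_1y_iy_{i'},\qquad\lambda(t)^{-1}\Theta^h_{jj'}(x_i,x_{i'})\to1_{j=j'}\,y_iy_{i'}.$$

Thus NC1–NC3 are exact in all $k$ layers. By Theorem 3.2, the result applies to an MLP on any separated dataset.

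## 6 Conclusions and Broad Impact

For deep tanh networks, the block structure of the NTK need not be assumed. It follows from random initialization and gradient flow, as does NC. Depth separates the samples in the initial kernel, the readout assigns a code to each class, and saturation makes that code stable for all time. Under the strict assumption, NC1 and NC2 precede alignment, so the implication studied in [10] is not the only route to collapse.

## 7 Limitations and Future Work

The proof uses the saturation of tanh and does not cover ReLU. The readout starts below its usual scale, the backbone is much wider than the feature layer, and the polynomial exponents are not optimized. We treat balanced classes and gradient flow, prove collapse only on the training set, and report no experiments.

Theorem 5.3 is asymptotic and limited to two classes. Its widths grow at least doubly exponentially in $k$. Collapse of several layers for $C\ge3$, and networks of equal widths, are not settled by our argument.

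## Appendix A Related works

**NC with unconstrained features.** The unconstrained model [16] removes the dependence on the inputs. For two classes, collapse of several layers is optimal in its deep version [17]. Theorem 5.3 is a dynamical counterpart for a network with inputs. For many classes, the deep linear version trained with CE can favor low-rank alternatives to NC [18].

**NC in trained networks.** Jacot et al. [2] prove approximate NC1 under weight decay for networks ending in at least two linear layers. Their NC2 and NC3 bounds need further conditions on the solution. Wu and Mondelli [3] prove approximate NC1 for a regularized three-layer mean-field network that also ends in two linear layers. Min et al. [4] obtain directional collapse in two-layer ReLU networks on orthogonally separable data. Súkeník et al. [19] study global minimizers of residual networks and transformers with layer normalization, but not their training.

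**Alignment and saturation.** Mechanisms of alignment have been analyzed mainly for linear and two-layer networks [8, 9]. Saxe et al. [20] linked the compression of representations to saturating activations. Göring et al. [21] observe class-specific sign patterns in trained networks before the usual NC metrics become small.

**Techniques.** Appendix B.1 uses the Hermite calculus of [22], following [14], and Gaussian conditioning as in [23]. Splitting the classifier into a max-margin direction and a bounded remainder follows [24]. Bounding the growth of the weights by the decay of an exponential loss follows [25]. Here that idea is applied to a single hidden layer of a non-homogeneous network.

## Appendix B Proofs

We use the following elementary facts:
$$e^{-2|u|}\le\phi'(u)\le4e^{-2|u|},\qquad1-\phi(u)\le2e^{-2u},\qquad\phi'(u)\le2(1-\phi(u)).$$
For $u\ge0$ we also have $e^{-2u}\le1-\phi(u)\le\phi'(u)$.

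### B.1 Proof of Theorem 3.2

**Step 1: the limiting kernel.** Let $Z,Z'$ be standard Gaussians with correlation $\varrho$. Set
$$\Sigma_1=g^2,\qquad\Sigma_{\ell+1}=g^2\,\mathbb E\phi(\sqrt{\Sigma_\ell}Z)^2,\qquad\chi_\ell=g^2\,\mathbb E\phi'(\sqrt{\Sigma_\ell}Z)^2.$$
The variance map is increasing and exceeds the identity near zero, because $g>1$. Hence $1/K\le\Sigma_\ell\le g^2$.

Let $R_\ell(\varrho)$ and $\tilde R_\ell(\varrho)$ denote
$$\frac{\mathbb E[F(\sqrt{\Sigma_\ell}Z)F(\sqrt{\Sigma_\ell}Z')]}{\mathbb EF(\sqrt{\Sigma_\ell}Z)^2}$$
for $F=\phi$ and $F=\phi'$, respectively. By Hermite expansion, both are power series with nonnegative coefficients that sum to one. The first is odd and not linear. The second is even and not constant. By compactness of the range of $\Sigma_\ell$, there is $\alpha=\alpha(g)\in(0,1)$ such that
$$|R_\ell(\varrho)|\le|\varrho|\,k(\varrho),\qquad0\le\tilde R_\ell(\varrho)\le k(\varrho),\qquad k(\varrho):=1-\alpha(1-\varrho^2).$$

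For inputs $x_i,x_{i'}$, set $\varrho_1=\langle x_i,x_{i'}\rangle$, $\varrho_{\ell+1}=R_\ell(\varrho_\ell)$, and
$$\bar T_{ii'}=\sum_{\ell=2}^Lg^{-2}\Sigma_\ell\,\varrho_\ell\prod_{p=\ell}^{L-1}\chi_p\tilde R_p(\varrho_p).$$
The diagonal value $\bar\kappa=\bar T_{ii}$ does not depend on $i$ and is at least $1/K$.

Let $r_1=1-\Delta$ and $r_{\ell+1}=r_\ell k(r_\ell)$. For $i\ne i'$, monotonicity gives $|\varrho_\ell|\le r_\ell$. Therefore $|\varrho_\ell|\prod_{p=\ell}^{L-1}\tilde R_p(\varrho_p)\le r_L$, and $|\bar T_{ii'}|\le r_L\bar\kappa$. Finally,
$$\frac{r_{\ell+1}}{1-r_{\ell+1}}=\frac{r_\ell}{1-r_\ell}\cdot\frac{1-\alpha+\alpha r_\ell^2}{1+\alpha r_\ell+\alpha r_\ell^2}\le\Big(1-\frac\alpha2\Big)\frac{r_\ell}{1-r_\ell}.$$
The depth condition thus gives $Nr_L\le1/20$.

**Step 2: finite width.** For $a=(j,i)$, let $B^a_\ell=\partial z_a/\partial z_\ell(x_i)$. Then $B_L^a=e_j$ and $B^a_{\ell-1}=\phi'(z_{\ell-1}(x_i))\odot V_\ell^\top B^a_\ell$. For $b=(j',i')$,
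$$T_{ab}=\sum_{\ell=1}^L\langle\psi_{\ell-1}(x_i),\psi_{\ell-1}(x_{i'})\rangle\,\langle B_\ell^a,B_\ell^b\rangle.\tag{7}$$
We use at most $KL(nN)^2$ events below. Each fails with probability at most $KNM^{-1/2}$, by Markov's or Chebyshev's inequality or a Gaussian tail bound. They include $\|V_\ell\|_{\rm op}\le3g$ for $\ell\ge2$.

Given the preceding layer, the coordinates of $(z_\ell(x_i),z_\ell(x_{i'}))$ are independent Gaussian pairs. For $\ell<L$, the empirical averages of $\phi\otimes\phi$ and $\phi'\otimes\phi'$ are therefore within $M^{-1/4}$ of their conditional means. These means are Lipschitz in the covariance matrix, by Gaussian interpolation. By induction, the averages are within $K^LM^{-1/4}$ of their values in Step 1.

Now condition on the whole forward pass. For $\ell\ge2$, let $\mathcal P_\ell$ project onto the span of the $N$ vectors $\psi_{\ell-1}(x_i)$. The matrices $V_\ell\mathcal P_\ell$ are determined by the conditioning, and the matrices $V_\ell(I-\mathcal P_\ell)$ remain independent Gaussians. Take independent copies $V_\ell^\circ$, also with operator norm at most $3g$ on our events, and put
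$$\tilde V_\ell=V_\ell(I-\mathcal P_\ell)+V_\ell^\circ\mathcal P_\ell.$$
These matrices are conditionally independent and have the original Gaussian laws. Define $\tilde B_\ell^a$ by the backward recursion with $\tilde V_\ell$ in place of $V_\ell$.

Given the higher layers as well, $\langle\tilde B^a_{\ell-1},\tilde B^b_{\ell-1}\rangle$ has mean
$$\frac{g^2}M\langle\phi'(z_{\ell-1}(x_i)),\phi'(z_{\ell-1}(x_{i'}))\rangle\,\langle\tilde B_\ell^a,\tilde B_\ell^b\rangle$$
and variance at most $K\|\tilde B^a_\ell\|^2\|\tilde B^b_\ell\|^2/M$. By induction and Gaussian tails,
$$\Big|\langle\tilde B^a_\ell,\tilde B^b_\ell\rangle-1_{j=j'}\prod_{p=\ell}^{L-1}\chi_p\tilde R_p(\varrho_p)\Big|\le K^LM^{-1/4},\qquad\|\tilde V_\ell^\top\tilde B_\ell^a\|_\infty\le K^LM^{-1/4}.$$

To return to $B_\ell^a$, write
$$V_\ell^\top B^a_\ell-\tilde V_\ell^\top\tilde B^a_\ell=V_\ell^\top(B^a_\ell-\tilde B^a_\ell)+\mathcal P_\ell(V_\ell-V_\ell^\circ)^\top\tilde B^a_\ell.$$
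The matrix in the last term has rank at most $N$ and operator norm at most $6g$. For $\ell<L$, condition on it and on $\tilde B^a_{\ell+1}$. The vector $\tilde B^a_\ell$ is then a centered Gaussian with covariance at most $g^2\|\tilde B^a_{\ell+1}\|^2I/M$. The last term therefore has second moment at most $KN\|\tilde B^a_{\ell+1}\|^2/M$. For $\ell=L$, it is the projection of an independent Gaussian row, with second moment at most $KN/M$.

It follows that $\|B^a_\ell-\tilde B^a_\ell\|$ and $\|V_\ell^\top B^a_\ell\|_\infty$ are at most $K^LM^{-1/4}$.

**Step 3: the ball.** Let $\|\theta-\theta_0\|\le M^{-3/8}$. The forward recursion changes each $z_\ell$ and $\psi_\ell$ by at most $K^LM^{1/8}$ in Euclidean norm. In the backward recursion, the change of $\phi'$ multiplies a vector with sup norm at most $K^LM^{-1/4}$. So each $B_\ell^a$ changes by at most $K^LM^{-1/8}$. By (7), throughout this ball,
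$$|T_{ab}/M-1_{j=j'}\bar T_{ii'}|\le K^LM^{-1/8}.$$
The term $\ell=1$ of (7) is included in the error. Take $\kappa=\frac23M\bar\kappa$. Then $\kappa^{-2/5}\le M^{-3/8}$, and the width condition gives items 1 and 2, strictly.

For item 3, each $z_a(\theta_0)$ is conditionally Gaussian with variance at most $g^2$. Thus $\max_a|z_a(\theta_0)|\le2g\sqrt{\log(nN)}$ with probability at least $1-1/n$. Also $\|V(0)\|\le3g\sqrt n$, and for all $\theta$,
$$\|\nabla_\theta z_a\|\le\sqrt{LM}\,(3g+\|\theta-\theta_0\|)^L.$$
These bounds give the stated $J$. The events of Step 2 fail with total probability at most $1/n$. ∎

### B.2 Proof of Lemma 4.1

Let $\xi_a=\int_0^\sigma T_{aa}w_a\phi'(u_a)$ and $\Xi=\max_a\xi_a$. Split
$$u_a'=\sum_b\langle\nabla u_a,\nabla u_b\rangle\,w_b\phi'(u_b)$$
into its positive and negative terms, and integrate. This gives $u_a=u_a(0)+u_a^+-u_a^-$ with nondecreasing $u_a^\pm$. The diagonal term gives $(u_a^+)'\ge\xi_a'$. Since $\int w_b\phi'(u_b)\le\Xi/\kappa$, item 2 of the assumption gives $u_a^-\le\Xi/9$.

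At an index with $\xi_a=\Xi$, we have $u_a\ge8\Xi/9-\log J$. Hence $\Xi'\le8\kappa\Omega wJ^2e^{-16\Xi/9}$ almost everywhere, and
$$e^{16\Xi/9}\le1+15\Omega J^2\mathcal I.\tag{8}$$
The path-length bound follows from $\int\|\theta'\|\le\sum_a\xi_a/\sqrt\kappa$.

For every $a$, we have $|u_a|\le\log J+u_a^++\Xi/9$. Therefore
$$(e^{2u_a^+})'\ge2\kappa wJ^{-2}e^{-2\Xi/9}.$$
As $\Xi$ is nondecreasing, $e^{2u_a^+}\ge2\mathcal IJ^{-2}e^{-2\Xi/9}$. It follows that
$$\delta_a\le2e^{-2u_a}\le J^4e^{4\Xi/9}/\mathcal I.$$
For $\mathcal I\ge1$, inequality (8) gives the claim. For $\mathcal I<1$, use $\delta\le2$. ∎

### B.3 Proof of Lemma 4.2

**Step 1: geometry of the code.** For $c\ne k$, let $E_{ck}=(e_c-e_k)s_c^\top$. Let $\mathsf G$ be the Gram matrix of these matrices, divided by $n$.

Suppose $C\ge3$. Since $(C-1)r_C\le2/3$, the event (3) gives $S^\top S\succeq\frac n4I$. Hence
$$\xi^\top\mathsf G\xi\ge\tfrac14\sum_c\Big\|\sum_k\xi_{ck}(e_c-e_k)\Big\|^2\ge\tfrac14\|\xi\|^2.$$
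Also $\sum E_{ck}=C\bar S^\top$, so $\mathsf G\mathbf 1=C(1+r_C)\mathbf 1+O(\eta)$. The vector $\pi=\mathsf G^{-1}\mathbf 1/(\mathbf 1^\top\mathsf G^{-1}\mathbf 1)$ is therefore a probability vector with
$$\pi_{ck}=\frac{1+O(\eta)}{C(C-1)}.$$
For $C=2$, we have $E_{12}=E_{21}$, and we set $\pi=(\frac12,\frac12)$. In both cases $U=\sum\pi_{ck}E_{ck}$ satisfies
$$\langle U,E_{ck}\rangle=\|U\|^2=n\gamma,\qquad\gamma\asymp1.$$

Write the margins of the code as
$$\mu_{ck}:=\langle W,E_{ck}\rangle=\tau-\log\pi_{ck}+v_{ck},\qquad\tau:=\langle W,U\rangle+\sum\pi_{ck}\log\pi_{ck}.$$
Then $\pi^\top v=0$. Let $\mathcal V$ be the orthogonal complement of $U$ in the span of the $E_{ck}$. There is a unique $X\in\mathcal V$ with $\langle X,E_{ck}\rangle=\sqrt n\,v_{ck}$. It satisfies $\|X\|\asymp\|v\|$, and $X'$ is $\sqrt n$ times the projection of $W'$ onto $\mathcal V$. Initially $\|X\|=O(\eta)$. For $C=2$, both $X$ and $v$ vanish.

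The actual margin of sample $i$ against class $k$ is $\mu_{c_ik}-d_{ik}$, where
$$d_{ik}=\frac1n\sum_j\beta_{jc_ik}\delta_{ji},\qquad|d_{ik}|\le2(\omega+\sigma)\delta=O(\eta).\tag{9}$$

**Step 2: the margins stay balanced.** By (5), $\tau'=\gamma+O(\delta)$. So (H) gives $\tau=\gamma\sigma+O(1)$. Consider
$$F(v)=\sum_c\log\Big(1+e^{-\tau}\sum_k\pi_{ck}e^{-v_{ck}}\Big).$$
The entries of $\bar p=-\nabla F(v)$ are the wrong-class probabilities at the code points. While $\|v\|\le1$, they are $\asymp e^{-\tau}$. The block of $\nabla^2F$ belonging to class $c$ is
$$\operatorname{diag}(\bar p_c)-\bar p_c\bar p_c^\top\succeq\Big(1-\sum_k\bar p_{ck}\Big)\operatorname{diag}(\bar p_c)\succeq e^{-\tau}I/K.$$
Moreover, $\nabla F(0)$ is a multiple of $\pi$ plus $O(\eta e^{-2\tau})$. Since $\pi^\top v=0$,
$$v^\top\bar p\le-e^{-\tau}\|v\|^2/K+K\eta e^{-2\tau}\|v\|.$$

Equation (5) gives $\langle X,X'\rangle=\sum_{i,k}q_{ik}v_{c_ik}+O(\delta\|X\|)$. By (9), the actual probabilities differ from $\bar p$ by factors $1+O((\omega+\sigma)\delta)$. Thus
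$$\langle X,X'\rangle\le-\|X\|^2/K+K\|X\|\big(\eta e^{-\tau}+(1+\sigma)\delta\big).\tag{10}$$
With (H), this yields $\|X\|=O(\eta)$. In particular, the restriction $\|v\|\le1$ is never reached.

Now $\mathcal L\asymp e^{-\tau}\asymp e^{-\gamma\sigma}$ and $\dot\sigma\asymp ne^{-\tau}$, which proves item 3. We also obtain
$$q_{ik}=\frac{1+\varepsilon_{ik}}{N(C-1)},\qquad|\varepsilon_{ik}|\le K\min(\eta,\omega+\sigma).$$
The second bound in the minimum holds because all logits are at most $\omega+\sigma$ in absolute value. Integrating (5) gives
$$A=A(0)+\frac\sigma{C-1}\bar S^\top+O(\eta(\sigma+\zeta)),\tag{11}$$
which proves item 2.

**Step 3: positivity.** No row of $S$ is constant, so $s_{jc}\bar S_{jc}\ge2/C$. By (3) and (11),
$$\sum_{k\ne c}\beta_{jck}\ge C\zeta+\frac{2\sigma}{C-1}-O(\eta(\sigma+\zeta)).$$
Also $|\beta_{jck}|\le2(\omega+\sigma)$ and $(\omega+\sigma)\min(\eta,\omega+\sigma)\le\omega^2+2\eta\sigma$. Both $\eta$ and $\omega^2/\zeta$ tend to zero with $n$. For any $\varepsilon_k=O(\min(\eta,\omega+\sigma))$, we therefore have
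$$(\zeta+\sigma)/K\le\sum_{k\ne c}(1+\varepsilon_k)\beta_{jck}\le K(\omega+\sigma).\tag{12}$$
This proves item 1. ∎

### B.4 Proof of Theorem 4.3

**Step 1: up to $\sigma_*$.** Consider the maximal initial interval in $[0,\sigma_*]$ on which (H) holds and $\theta\in\mathcal B$. Lemma 4.2 allows us to apply Lemma 4.1 with $\Omega\le P^K$ and
$$P^{-K}\kappa(\sigma+\sigma^2)\le\mathcal I\le\kappa(\sigma+\sigma^2).$$
This gives the stated bound on $\delta$.

The function $(\sigma+\sigma^2)^{-3/4}$ is integrable on $(0,\infty)$, and its product with $\sigma$ is at most one. By (4), both inequalities in (H) then hold with a factor of four to spare. The path length is at most $KnN\kappa^{-9/20}<\kappa^{-2/5}$. The interval is therefore all of $[0,\sigma_*]$.

In particular, $\delta\le\sigma^{-3/2}$ on $[1,\sigma_*]$. By (10), $\|X(\sigma_*)\|\le K\sigma_*^{-1/2}$.

For $\sigma\ge\sigma_*$, we have $\log\sigma\ge\kappa^{1/20}\ge P^{K_0/20}$. Hence, for each constant $K$ that appears below,
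$$\kappa P^K(\log\sigma)^{P^K}\le\sigma^{1/100}.\tag{13}$$

**Step 2: a Lyapunov function.** Define
$$Q=Ce^\tau\mathcal L-1+\frac1\sigma.$$
We work on the maximal interval starting at $\sigma_*$ on which (H) holds and $Q\le\sigma^{-1/3}$. Under (H), expanding the logarithm in the loss gives
$$Q=\Big(\sum\pi_{ck}e^{-v_{ck}}-1\Big)+\frac1m\sum_{i,k}\pi_{c_ik}e^{-v_{c_ik}}(e^{d_{ik}}-1)+\frac1\sigma+O(e^{-\tau}).$$
The first term is $\asymp\|v\|^2$, because $\pi^\top v=0$. In the second term, write $e^{d_{ik}}-1=(1+O(\eta))d_{ik}$ and insert (9). By (12), that term is $\asymp\frac\sigma{nN}\sum_a\delta_a$. Thus
$$P^{-K}\sigma\delta+\frac1{2\sigma}\le Q\le K\Big(\sigma\delta+\|X\|^2+\frac1\sigma\Big).\tag{14}$$
In particular $Q(\sigma_*)\le K\sigma_*^{-1/2}$, so the interval is nontrivial.

Along the flow, $\dot{\mathcal L}=-\|\dot W\|^2-\|\dot\theta\|^2$. Orthogonal decomposition and (5) give
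$$\|\dot W\|^2\ge\frac{\dot\tau^2}{\|U\|^2}+\frac{\|\dot X\|^2}n,\qquad\frac{\dot\tau}{\|U\|^2}=\mathcal L\,\big(1+O(\delta+e^{-\tau})\big).$$
In the derivative of $e^\tau\mathcal L$, the terms $\dot\tau\mathcal L$ and $-\dot\tau^2/\|U\|^2$ therefore cancel up to a relative error $O(\delta+e^{-\tau})$. Divide by $\dot\sigma$, and use $e^\tau\mathcal L\asymp1$, $\tau'\asymp1$ and $e^\tau\dot\sigma\asymp n$. The result is
$$Q'\le K\delta-\mathcal D,\qquad\mathcal D:=\frac{\|X'\|^2}n+\|\theta'\|^2+\frac1{2\sigma^2}.\tag{15}$$

**Step 3: a lower bound on the dissipation.** Let
$$\rho=\log\sigma+\int_{\sigma_*}^\sigma\|\theta'\|.$$
Then $\rho\ge J+\|\theta-\theta_0\|\ge\|V\|$ and $\rho'\le\sqrt{3\mathcal D}$.

By (H), $\delta\le1/\sigma$, so $u_a\ge\frac12\log\sigma$ for every $a$. Since $u_a$ is linear in $V$,
$$\rho\|\theta'\|\ge\langle V,V'\rangle=\sum_aw_a\phi'(u_a)u_a\ge P^{-K}\sigma\delta\log\sigma.$$
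Inequality (10) also gives $\|X\|\le K(\|X'\|+\sigma\delta+1/\sigma)$. Combine these bounds with (14), (15) and $\|X\|\le1$. For some $\Gamma=P^K\ge2$,
$$Q'\le\frac{\Gamma Q}\sigma-\mathcal D,\qquad Q\le\Gamma\sqrt{\mathcal D}\,\frac\rho{\log\sigma}.\tag{16}$$

**Step 4: the weights grow slowly.** Put $\Lambda=\Gamma\log\sigma-\log Q$. Since $1/(2\sigma)\le Q\le1$, we have $\Gamma\log\sigma\le\Lambda\le2\Gamma\log\sigma$. By (16),
$$\Lambda'\ge\frac{\mathcal D}Q\ge\frac{\sqrt{\mathcal D}\log\sigma}{\Gamma\rho}\ge\frac{\Lambda}{4\Gamma^2}\cdot\frac{\rho'}\rho.$$
Integration gives
$$\rho\le\log\sigma_*\Big(\frac{2\log\sigma}{\log\sigma_*}\Big)^{4\Gamma^2}\le(\log\sigma)^{4\Gamma^2}.$$

If $Q=\sigma^{-1/3}$ at some time, then (16) and (13) imply
$$\frac{Q'}Q\le\frac\Gamma\sigma-\frac{\sigma^{-1/3}}{\Gamma^2\rho^2}<-\frac1{3\sigma}.$$
So $Q$ never reaches this barrier. By (14) and (13), $\delta\le\sigma^{-5/4}$. Its integral over $[\sigma_*,\infty)$ is at most $4\sigma_*^{-1/4}$, so (H) remains strict. The interval is therefore unbounded. Finally, $\|\nabla_\theta z_a\|\le\sqrt\kappa\rho^J\le\sigma^{1/20}$ by (13). ∎

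### B.5 Proof of Theorem 5.1 and Corollary 5.2

**Items 1 and 2.** For a training input,
$$\|\nabla_\theta f_k(x_i)\|\le2(\omega+\sigma)\,\delta\max_a\|\nabla_\theta z_a\|.$$
By Theorem 4.3, this is at most $P^K\kappa^{-1/4}\sigma^{-1/2}$ on $[1,\sigma_*]$. It is at most $4\sigma^{-1/5}$ afterwards. Also $|\langle h_i,h_{i'}\rangle-\langle s_{c_i},s_{c_{i'}}\rangle|\le2n\delta$.

Insert these bounds in (2). For $\sigma\ge1$, both the kernel error and $\delta$ are at most $\epsilon(2\sigma)^{-1/3}$. By (6), this is at most $\epsilon_t$. The loss bound is item 3 of Lemma 4.2.

By (3),
$$\bar S^\top\bar S=n\big((1+r_C)\Pi_C+O(\eta)\big).\tag{17}$$
The centered traced kernel is therefore $Cn\big((1+r_C)Y^\top\Pi_CY+O(\eta)\big)$. Since $\|Y^\top\Pi_CY\|\asymp N$, we get $\mathcal A\ge1-K\eta^2$.

**Item 3.** We have $\bar H=\bar S+O(\epsilon)$, so (17) gives NC2. Item 2 of Lemma 4.2 gives NC3. For any feature vector $h\in[-1,1]^n$,
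$$(Wh)_c-(Wh)_k=\frac\sigma{n(C-1)}\big(\langle s_c-s_k,h\rangle+O(\eta n)\big).$$
The squared distance from $h$ to the mean of class $k$, minus that to the mean of class $c$, is $2\langle s_c-s_k,h\rangle+O(\epsilon n)$. This proves the claim about predictions. At a training input of class $c$, the inner product is $n(1+r_C)+O(\eta n)$.

**Item 4.** Let $t_0$ correspond to $\sigma_0=\kappa^{-0.99}$. Theorem 4.3 gives $\delta\le\epsilon$ for $\sigma\ge\sigma_0$, and NC2 follows as above.

For $\sigma\le\sigma_0$, we have $\mathcal I\le\kappa^{0.01}$. The strict assumption gives $|u_a|\le\log J+10\Xi/9$. By (8), $\phi'(u_a)\ge P^{-K}\kappa^{-0.0125}$. By (12), $\|W\|\ge P^{-K}$. The diagonal matrix $D$ with entries
$$D_{ii}=\sum_{k,j}W_{kj}^2\,\phi'(z_{ji})^2\,T_{(j,i)(j,i)}$$
therefore satisfies $D\succeq\kappa^{0.9}I$.

Strictness also gives $\frac89\operatorname{diag}T\preceq T\preceq\frac{10}9\operatorname{diag}T$. The readout contributes at most $CnN\,I$ to the traced kernel. Hence $\frac89D\preceq\Theta^{\rm tr}\preceq\frac43D$. The Frobenius norm of the centered kernel is at least its trace divided by $\sqrt N$. It follows that
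$$\mathcal A\le\frac{\frac43(1-1/C)\operatorname{tr}D}{\frac89(1-1/N)N^{-1/2}\operatorname{tr}D\cdot m\sqrt{C-1}}\le\frac3{\sqrt m}.$$

For the corollary, condition on the event of Theorem 3.2, which is independent of $W(0)$. The width condition then implies (4). ∎

### B.6 Proof of Theorem 5.3

All constants in this proof are absolute. Since tanh is odd, we may absorb the signs $s^\ell$ into the weights and assume $b^\ell>0$. Let $u^\ell_{ji}$ be $y_i$ times the preactivation of neuron $j$ in layer $\ell$, with $u^0_i=y_if(x_i)$. Put
$$\delta^\ell_{ji}=1-\phi(u^\ell_{ji}),\qquad\delta_\ell=\max_{j,i}\delta^\ell_{ji},\qquad G^\ell_{ji}=-\partial\mathcal L/\partial u^\ell_{ji}.$$
Layer $\ell$ has its own clock,
$$\sigma_\ell=n_\ell\int_0^t\sum_{j,i}|G^{\ell-1}_{ji}|\,dt.$$

Set $\omega_\ell=3n_\ell\nu_\ell\sqrt{\log n_\ell}$, $\zeta_\ell=\nu_\ell/\sqrt{n_\ell}$ and $\Gamma_\ell=n_\ell^{1/100}$. For large $K_0$, every factor $P_{\ell-1}^K$ below is at most $\Gamma_\ell$. With the stated probability, the following hold for all $\ell$: the entries of $n_\ell W_\ell(0)$ are at most $\omega_\ell$ in absolute value, and $n_\ell\min_lb_l^\ell\ge\zeta_\ell\|b^{\ell-1}\|$.

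We work on the maximal initial interval on which
$$\delta_\ell\le P_\ell^{-2}(\sigma_\ell+\sigma_\ell^2)^{-2/3}\qquad(1\le\ell\le k).\tag{18}$$

**Step 1: one layer.** Fix $\ell$, and suppose that $G^{\ell-1}>0$. Put
$$A=n_\ell W_\ell,\qquad q_{ji}=\frac{G^{\ell-1}_{ji}}{\sum G^{\ell-1}},\qquad\xi_j=\int\sum_iq_{ji}\,d\sigma_\ell.$$
Then $\sum_j\xi_j=\sigma_\ell$ and $dA_{jl}/d\sigma_\ell=\sum_iq_{ji}(1-\delta^\ell_{li})$. By (18),
$$A_{jl}=A_{jl}(0)+\xi_j+O(P_\ell^{-2}),\qquad u^{\ell-1}_{ji}=\xi_j+O(1).\tag{19}$$
Backpropagation reads
$$G^\ell_{li}\,dt=w^\ell_{li}\,\phi'(u^\ell_{li})\,d\sigma_\ell,\qquad w^\ell_{li}=n_\ell^{-2}\sum_jq_{ji}A_{jl}.$$
We prove by induction on $\ell$ that
$$P_\ell^{-3}(1+\sigma_\ell)\le w^\ell_{li}\le1+\sigma_\ell,\qquad\frac{\max w^\ell}{\min w^\ell}\le1+P_\ell^4\sigma_\ell^{-1/3}.\tag{20}$$
The first bound gives $G^\ell>0$, as required at the next layer. The induction starts from $G^0_i=N^{-1}(1+e^{u_i^0})^{-1}>0$.

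For $\ell\ge2$, we have
$$\frac{d\xi_j}{d\sigma_{\ell-1}}=n_\ell\sum_iw^{\ell-1}_{ji}\phi'(u^{\ell-1}_{ji}),$$
and $\phi'(u^{\ell-1}_{ji})\asymp e^{-2\xi_j}$ by (19). The induction hypothesis therefore gives
$$P_{\ell-1}^{-K}\le\frac{e^{2\xi_j}}{1+n_\ell(\sigma_{\ell-1}+\sigma_{\ell-1}^2)}\le P_{\ell-1}^K.\tag{21}$$
All entries of $G^{\ell-1}$ are thus comparable within a factor $P_{\ell-1}^K$. For $\ell=1$, they are comparable by (19) alone. Hence $q_{ji}\ge1/\Gamma_\ell$, and
$$\sum_jq_{ji}\xi_j\ge\sigma_\ell/\Gamma_\ell.\tag{22}$$

It remains to control $A(0)$. If $\sigma_\ell\ge1/\Gamma_\ell$, its contribution is at most $\omega_\ell$, which is negligible against (22). Otherwise put $\varsigma=\omega_\ell+\sigma_\ell$, so that $|u^{\ell-1}|\le\varsigma<1$.

Whenever $|u^p|\le1$, the bound (20) for $p<\ell$ gives $d\sigma_{p+1}/d\sigma_p\ge1$. Moving toward the output, we obtain $\sigma_p\le\varsigma$ and $|u^p|\le\varsigma$ for all $p<\ell$, where $\sigma_0$ is omitted. Each map $W_p^\top$ has $\ell^1$ operator norm at most one and has changed by at most $\varsigma$ in that norm. Telescoping the backward pass gives
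$$\|2NG^{\ell-1}_{\cdot i}-b^{\ell-1}\|_1\le K\ell\varsigma.$$
The entries of $b^{\ell-1}$ are at least $P_{\ell-1}^{-K}$. Therefore
$$q_{ji}=\frac{b_j^{\ell-1}}{N\|b^{\ell-1}\|_1}\big(1+O(P_{\ell-1}^K\varsigma)\big),\qquad\sum_jq_{ji}A_{jl}(0)\ge\frac{\zeta_\ell}{\Gamma_\ell}-\Gamma_\ell\omega_\ell(\omega_\ell+\sigma_\ell).$$
Both $\Gamma_\ell^2\omega_\ell^2/\zeta_\ell$ and $\Gamma_\ell^2\omega_\ell$ tend to zero with $n_\ell$. In either case, (19) and (22) give
$$\frac{\zeta_\ell+\sigma_\ell}{2\Gamma_\ell}\le\sum_jq_{ji}A_{jl}\le\omega_\ell+\sigma_\ell.$$
This proves the first part of (20).

That part implies the second when $\sigma_\ell\le P_\ell^2$. Suppose $\sigma_\ell>P_\ell^2$. For $\ell\ge2$, (21) forces $\sigma_{\ell-1}\ge\sigma_\ell$. By (18), $u^{\ell-1}_{ji}-u^{\ell-1}_{ji'}=O(\sigma_\ell^{-1/3})$. The functions $\log\phi'(u)$ and $\log(1+e^u)$ are Lipschitz, so the induction hypothesis gives
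$$q_{ji}/q_{ji'}\le1+\Gamma_\ell\sigma_\ell^{-1/3}.$$
By (19) and (22),
$$\sum_jq_{ji}A_{jl}=\big(1+O(\Gamma_\ell/\sigma_\ell)\big)\sum_jq_{ji}\xi_j.$$
Together these prove the second part of (20).

**Step 2: closing (18) above the backbone.** For $\ell<k$, (19), (21) and $\delta_\ell\le2$ give
$$\delta_\ell\le P_\ell^K\big(n_{\ell+1}(\sigma_\ell+\sigma_\ell^2)\big)^{-2/3}.$$
This improves (18).

**Step 3: closing (18) at the backbone.** Write $\sigma=\sigma_k$ and $P=JP_k$. By (20), Lemma 4.1 applies with $w=P_k^{-3}(1+\sigma)$ and $\Omega=P_k^3$. As in Step 1 of Appendix B.4, $\theta$ stays in $\mathcal B$ up to $\sigma_*=\exp(\kappa^{1/20})$, and
$$\delta_k\le\min\big\{2,\ P^K(\kappa(\sigma+\sigma^2))^{-3/4}\big\}.$$
This improves (18) on that interval.

For $\sigma\ge\sigma_*$, inequality (13) is available. Let
$$\Phi=\sum_a\delta^k_a,\qquad\Lambda=\log(1/\Phi),\qquad\rho=\log\sigma_*+\int_{\sigma_*}^\sigma\|\theta'\|,\qquad\bar w=\min w^k.$$
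At $\sigma_*$, we have $\Phi<\sigma^{-1.45}$. Continue for as long as $\Phi\le\sigma^{-1.45}$ and $\rho\le(\log\sigma)^8$.

Linearity in $V$ and $u^k_a\ge\Lambda/2$ give $\|\nabla\Phi\|\ge\Phi\Lambda/(2\rho)$. By (20),
$$\theta'=-\bar w(\nabla\Phi+\mathbf e),\qquad\|\mathbf e\|\le2P^4\sigma^{-1/3}\Phi\sqrt\kappa\rho^J\le\tfrac12\|\nabla\Phi\|.$$
Consequently,
$$\Lambda'\ge\frac{\bar w\|\nabla\Phi\|^2}{2\Phi}\ge\frac\Lambda6\cdot\frac{\rho'}\rho,\qquad\sigma^{0.9}\le(1/\Phi)'\le\sigma^2.$$
The upper bound on $(1/\Phi)'$ gives $\Lambda/\Lambda(\sigma_*)\le4\log\sigma$. Hence
$$\rho\le\log\sigma_*\,(4\log\sigma)^6<(\log\sigma)^8.$$
The lower bound keeps $\Phi<\sigma^{-1.45}$. Both conditions therefore persist. Since $1.45>4/3$, they improve (18), which thus holds for all time.

**Step 4: the limits.** By (19), $\dot\sigma_1\asymp n_1e^{-\sigma_1}$, so $\sigma_1\to\infty$. By (21), every $\sigma_\ell\to\infty$. Then (18) gives the limits of the features.

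For $\ell\ge2$, (21) shows that the $\xi_j$ diverge and have bounded differences. For $\ell=1$, there is only one $\xi_j$, and it equals $\sigma_1$. The limits of the weights follow from (19).

Backpropagating through layer $\ell$ multiplies the $\ell^1$ norm of a gradient by at most $2(\omega_\ell+\sigma_\ell)\delta_\ell$, which tends to zero. At layer $k$, the product of this factor with $\max_a\|\nabla_\theta z_a\|\le\sqrt\kappa\rho^J$ also tends to zero. So only $W_1$ contributes to the limit of $\Theta$, which is $n_1y_iy_{i'}$. In the same way, only $W_2$ contributes to the limiting kernel of the preactivations of layer 1. Thus
$$\Theta^h_{jj'}(x_i,x_{i'})=\phi'(u^1_{ji})\,\phi'(u^1_{j'i'})\big(1_{j=j'}\,n_2y_iy_{i'}+o(1)\big).$$

Finally, let $\bar u_j=\sum_l(W_2)_{jl}$. By (18), $u^1_{ji}-\bar u_j\to0$. With $\bar w^1=\min w^1$, the second part of (20) gives
$$\frac{d\bar u_j}{d\sigma_1}=(1+o(1))\,4n_2N\bar w^1e^{-2\bar u_j}.$$
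So $e^{2\bar u_j}\sim8n_2N\int\bar w^1\,d\sigma_1$ for every $j$. All the factors $\phi'(u^1_{ji})$ are therefore asymptotically equal, and we may take $\lambda=n_2\phi'(u^1_{11})^2$. ∎
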